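# The Minimax Price of Generation in Contextual Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional generator is trained once and then supplies scenarios to decision problems it has never seen. We determine, up to logarithmic factors, the smallest worst-case regret that such a generator can achieve. Suppose the conditional density is bounded above and below, with smoothness $\beta$ in a $d_x$-dimensional context and $\gamma$ in a $d_y$-dimensional outcome. A method that knows the cost attains the regression rate $n^{-\beta/(2\beta+d_x)}$, and it can do so without losing convexity. For bounded convex costs, the best generator attains this rate if and only if $\beta\le2$ or $d_y\le2\gamma$. Otherwise its minimax regret is the regression rate with $\beta$ replaced by an explicit weighted harmonic mean of $\beta$ and $2$. Its exponent is always larger than the one obtained from total variation bounds and does not vanish as $d_y$ grows. We also obtain matching bounds for strongly convex costs and for costs that are Hölder continuous in the outcome. Finally, we find the exact tradeoff between regret and distributional accuracy. For bounded costs, every generator that is optimal in total variation is polynomially suboptimal for decisions.

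## 1. Introduction

A retailer's demand model may feed replenishment, transshipment, and staffing decisions. A utility's wind model may feed both bidding and reserve planning. The team that builds such a model often does not know the costs and constraints under which it will be used. Its job is to deliver scenarios for the current conditions, and each user then solves a separate optimization problem.

Let $X$ be the context, $Y$ the outcome, and $c(z;x,y)$ a cost that is convex in the decision $z$. A user who observes $X=x$ wants to minimize $h(z;x)=\mathbb E[c(z;x,Y)\mid X=x]$. Predict-then-optimize (PtO) estimates this objective for a given cost. Generate-then-optimize (GtO) builds a distribution for $Y$ without reference to the cost, and the user minimizes expected cost under that distribution.

Hong, Huang, and Li (2026) compare the two approaches and identify a difficulty for each. Nonnegative weights keep the PtO objective convex, but weights of this kind that depend only on the contexts cannot achieve regret below order $n^{-4/(d_x+4)}$. GtO is always convex, but their guarantee for it is the total variation rate of density estimation, $n^{-\beta/(2\beta+d_x+d_y)}$ for a $\beta$-smooth density. The first result concerns a restricted class of methods, and the second is an upper bound. They leave open the question that we study: *How much regret must be paid for being generative?*

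Our first result is that convexity is free when the cost is known. Nonnegative weights that depend on the outcomes and the cost attain the optimal rate $n^{-\beta/(2\beta+d_x)}$.

Our second and main result is the minimax regret over all generators. For a $\beta$-smooth density and bounded convex costs it is $n^{-\alpha_G}$ up to logarithms, where

$$
\alpha_G=\begin{cases}\dfrac{\beta}{2\beta+d_x},&\beta\le2\ \text{ or }\ d_y\le2\beta,\\[3mm]
\dfrac{\beta(d_x+2)+2d_y}{4\beta+d_x(d_x+6)+d_y(d_x+4)},&\text{otherwise.}\end{cases}
$$

In the first case generation costs at most a logarithmic factor. In the second it costs a power of $n$, which no architecture, training criterion, or number of scenarios can remove. The loss is limited, since the second exponent always exceeds $2/(d_x+4)$. The total variation exponent, by comparison, tends to zero as $d_y$ grows.

Our third result explains this discrepancy. For each level of total variation accuracy, we find the best regret compatible with it. The bound of Hong et al. (2026) turns out to be tight for every generator that is optimal in total variation. Better worst-case decisions require a noisier estimate of the distribution.

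### 1.1. Related Literature

Weighted sample average approximation with side information was developed by Ban and Rudin (2019) and Bertsimas and Kallus (2020), and with signed kernel weights by Bertsimas and Koduri (2022). The closest work to ours is Hong et al. (2026), from which we take the comparison and the decision model. Decision-focused generators (Sun and Liu 2026, Xie et al. 2026) use the cost in training and therefore fall under our predictive benchmark. Omniprediction (Gopalan et al. 2022, Lu et al. 2025) also seeks one forecast for many losses, with regret measured against a class of policies.

Minimax rates for conditional distributions are known under total variation (Li et al. 2022), Hölder integral probability metrics (Tang and Yang 2025), Wasserstein distances (Park et al. 2026), and scoring rules (Kunkel et al. 2026). Fu et al. (2024) give rates for diffusion models. An integral probability metric lets the cost be chosen after the training noise has been seen. Our costs are hidden from the generator but do not react to that noise, and this changes the rate.

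For plug-in estimation, Goldstein and Messer (1992) show the value of undersmoothing. Bickel and Ritov (2003) show that a minimax density estimator cannot also estimate all bounded linear functionals efficiently. Our third result is a sharp conditional counterpart of that conflict, and is related to the bias–variance bounds of Derumigny and Schmidt-Hieber (2023). Our main result concerns a different obstruction, the nonnegativity of a probability measure. It has no unconditional counterpart, because the empirical distribution is nonnegative and unbiased.

Several tools in the proofs are known. The upper bounds use local polynomials (Stone 1982), moment matching (Høyland and Wallace 2001), nonnegative weights that reproduce linear functions (Hall et al. 1999), multiplicative bias correction (Jones et al. 1995), and stratified quadrature (Bakhvalov 1959, Haber 1966). The lower bounds use Bakhvalov's random-sign test functions and integration by parts against a prior, as in the score attack of Cai et al. (2023).

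Section 2 sets up the model. Sections 3 and 4 state the results for PtO and GtO, Section 5 compares them, and Section 6 concludes. All proofs are in the appendix.

## 2. Problem Formulation

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim P$ on $\mathcal X\times\mathcal Y=[0,1]^{d_x}\times[0,1]^{d_y}$. Let $P_x$ be the law of $Y$ given $X=x$, and write $\mu f=\int f\,d\mu$.

For $u>0$, the Hölder norm $\|f\|_{C^u}$ is the maximum of the sup norms of the derivatives of order at most $j=\lceil u\rceil-1$ and the $(u-j)$-Hölder constants of the derivatives of order $j$. We set $\|f\|_{C^0}=\|f\|_\infty$ for Borel $f$. Throughout, fix

$$
L\ge2,\qquad\beta>0,\qquad\gamma\ge0,\qquad0\le s\le\min\{1,\gamma/\beta\}.
$$

**Assumption 1 (Distributions).** The density of $X$ and the conditional density $p(y|x)$ take values in $[1/L,L]$. For all $x$ and $y$, $\|p(y|\cdot)\|_{C^\beta}\le L$ and $\|p(\cdot|x)\|_{C^\gamma}\le L$.

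**Assumption 2 (Convex Tasks).** The feasible set $\mathcal Z\subseteq[-1,1]^{d_z}$ is nonempty, convex, and compact. The cost $c$ is Borel, is convex and $L$-Lipschitz in $z$, and satisfies $\|c(z;x,\cdot)\|_{C^s}\le L$ for all $z$ and $x$.

**Assumption 3 (Curvature).** As a function of $z$, the cost is $1/L$-strongly convex with an $L$-Lipschitz gradient. Moreover, $\|\partial_{z_l}c(z;x,\cdot)\|_{C^s}\le L$ for all $l$, $z$, and $x$.

Let $\mathcal P$ be the class defined by Assumption 1. Let $\mathcal C_1$ contain the tasks $(\mathcal Z,c)$ satisfying Assumption 2, and let $\mathcal C_2$ contain those that also satisfy Assumption 3. The value $s=0$ gives the bounded costs of Hong et al. (2026) and is allowed for all $\beta$ and $\gamma$. The value $s=1$ gives costs that are Lipschitz in the outcome and is allowed whenever $\gamma\ge\beta$. The cost may be discontinuous in the context.

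The regret of a decision rule $\hat z$ is

$$
\mathcal R(\hat z;P,c)=\mathbb E\Big[h(\hat z(X);X)-\min_{z\in\mathcal Z}h(z;X)\Big],
$$

where $X$ is a fresh context. For $k\in\{1,2\}$, the predictive benchmark is

$$
\mathcal R^P_{n,k}=\inf_{\hat z}\ \sup_{P\in\mathcal P,\ (\mathcal Z,c)\in\mathcal C_k}\mathcal R(\hat z;P,c).
$$

Here the rule may use the data, the context, the task, and a random seed.

A *generator* is a measurable map from the data, the context $x$, and a random seed to a probability measure $\hat P_x$ on $\mathcal Y$. It does not receive the task. The user chooses

$$
\hat z(x)\in\arg\min_{z\in\mathcal Z}\hat P_x\,c(z;x,\cdot),\tag{1}
$$

with any measurable tie-breaking rule. Let $\mathcal R_k(\hat P)$ be the supremum of the regret of (1) over $\mathcal P\times\mathcal C_k$, and define

$$
\mathcal R^G_{n,k}=\inf_{\hat P}\mathcal R_k(\hat P).
$$

The empirical distribution of finitely many generated scenarios is itself a generator. Our lower bounds therefore hold for every scenario budget.

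The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters, and $\widetilde O$ and $\widetilde\Omega$ also hide powers of $\log n$. All statements are for sufficiently large $n$. We write

$$
\alpha_P=\frac{\beta}{2\beta+d_x},\qquad D=d_y+\frac{\gamma d_x}{\beta},\qquad\alpha_{TV}=\frac{\gamma}{2\gamma+D}.
$$

The last quantity is the minimax exponent for estimating $P_x$ in total variation (Li et al. 2022, Tang and Yang 2025).

## 3. Predict-then-Optimize: Convexity Without Loss of Efficiency

We first identify the benchmark against which generators will be measured.

**Theorem 1 (Minimax Regret of PtO).** *For $k\in\{1,2\}$,*

$$
n^{-k\alpha_P}\lesssim\mathcal R^P_{n,k}\lesssim\big(n^{-\alpha_P}\log^2n\big)^k.
$$

*The upper bound is attained by minimizing a convex objective $\sum_iw_i\,c(z;x,Y_i)$ with $w_i\ge0$ and $\sum_iw_i=1$. The weights solve a linear program whose size is polynomial in $n$ for fixed $d_z$.*

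The exponent is the classical regression exponent. The point of the theorem is that nonnegative weights attain it. They are chosen so that the weighted objective stays close to a signed local polynomial estimate. Suitable weights exist because the historical outcomes, weighted by their unknown likelihood ratios, already approximate $P_x$ at the root-$n$ rate. The proof is in Appendix B.

Theorem 1 is consistent with the lower bound of Hong et al. (2026), which requires the weights to ignore the outcomes. Our weights use both the outcomes and the cost. A generator may use the outcomes but not the cost.

## 4. Generate-then-Optimize

### 4.1. The Minimax Regret

When $d_y>2\gamma$, define

$$
\kappa=\frac{d_y/2-\gamma}{1+(1+d_x/2)(1/2+s/d_y)},\qquad\alpha_\star=\frac{\gamma+s+\kappa}{D-\kappa}.\tag{2}
$$

Set $\alpha_G=\alpha_P$ if $\beta\le2$ or $d_y\le2\gamma$, and set $\alpha_G=\min\{\alpha_P,\alpha_\star\}$ otherwise.

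**Theorem 2 (Minimax Regret of GtO).** *For $k\in\{1,2\}$,*

$$
n^{-k\alpha_G}\lesssim\mathcal R^G_{n,k}\lesssim\big(n^{-\alpha_G}\log^3n\big)^k.
$$

*One explicit generator attains the upper bound for both values of $k$.*

Appendices C and D prove the upper and lower bounds. For bounded costs the exponent has a simple form. If $s=0$ and $d_y>2\gamma$, then $\kappa=2(d_y-2\gamma)/(d_x+6)$, and (2) becomes

$$
\alpha_\star=\frac{\beta_\star}{2\beta_\star+d_x},\qquad
\frac1{\beta_\star}=\frac{\gamma}{\gamma+\kappa}\cdot\frac1\beta+\frac{\kappa}{\gamma+\kappa}\cdot\frac12.\tag{3}
$$

For $\beta>2$, the best generator thus behaves like a regression method that can use only $\beta_\star$ derivatives. For bounded costs, *generation has a polynomial price exactly when $\beta>2$ and $d_y>2\gamma$.* Taking $\gamma=\beta$ gives the formula in the introduction.

If $\gamma=0$ and $\beta\ge2$, the rate for strongly convex tasks is $n^{-4/(d_x+4)}$. The barrier that Hong et al. (2026) found for context-based weights is then the minimax rate over all generators. When $\beta>2$, any positive smoothness in the outcome breaks it.

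**Remark 1.** The proof gives failure probabilities smaller than every power of $n$. By a union bound and Hoeffding's inequality, one set of $m$ generated scenarios serves any fixed collection of polynomially many undisclosed tasks. The expected maximum regret over the collection is $\widetilde O((n^{-\alpha_G}+m^{-1/2})^k)$.

### 4.2. Where the Exponent Comes From

The following informal account, for $s=0$, describes the scales used in both halves of the proof.

A feature of the density with width $\delta$ in the outcome can have amplitude $A=\delta^\gamma$ and can vary over a distance $H=\delta^{\gamma/\beta}$ in the context. Suppose we resample the $N=nr^{d_x}$ outcomes whose contexts lie within distance $r$ of the query. The sampling error is $N^{-1/2}$. The bias on such features is $aA$, where $a=r^2/H^2$. Removing this bias requires negative weights of total size $a$.

A generator cannot put negative mass on an observation. It can, however, reduce the mass of a different observation with a similar outcome. A given observation has such a partner in a cell of volume $H^{d_x}\delta^{d_y}$ with probability about $\lambda=nH^{d_x}\delta^{d_y}$. The bias can therefore be removed when $\lambda\gg a$ and cannot be removed when $\lambda\ll a$. Solving

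$$
nH^{d_x}\delta^{d_y}=a,\qquad aA=N^{-1/2}
$$

gives (2).

At the solution $\lambda\to0$, so the optimal generator corrects its bias on a grid in which almost every cell is empty. Its output is a weighted set of historical outcomes.

### 4.3. Distributional Accuracy Versus Decision Quality

Generators are commonly trained and selected for their fit to the distribution. To measure the effect of this practice, let

$$
\mathcal T(\hat P)=\sup_{P\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat P_X,P_X),\qquad
\alpha(\rho)=\min\Big\{\alpha_P,\ \frac{(1-2\rho)(\gamma+s)}{D}\Big\}.
$$

**Theorem 3 (Accuracy–Regret Frontier).** *Let $\gamma>0$, $0<\rho\le\alpha_{TV}$, and $k\in\{1,2\}$.*

*(i) There is a generator with $\mathcal T(\hat P)=\widetilde O(n^{-\rho})$ and $\mathcal R_k(\hat P)=\widetilde O(n^{-k\alpha(\rho)})$.*

*(ii) Every sequence of generators with $\mathcal T(\hat P)=\widetilde O(n^{-\rho})$ has $\mathcal R_k(\hat P)=\widetilde\Omega(n^{-k\alpha(\rho)})$.*

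*(iii) Every sequence of generators with $\mathcal T(\hat P)\to0$ has $\mathcal R_k(\hat P)\gtrsim n^{-k\alpha}$ for each fixed $\alpha>\alpha(0)$.*

Two consequences follow for bounded costs. First, $\alpha(\alpha_{TV})=\alpha_{TV}<\alpha_G$. A generator that is optimal in total variation thus has worst-case convex regret of the same order as its total variation risk, up to logarithms, and this is polynomially suboptimal. Second, if $d_y>2\gamma$, then $\alpha(0)=\gamma/D<\alpha_G$. In that regime no regret-optimal generator is uniformly consistent in total variation.

## 5. Choosing Between the Two Approaches

Table 1 evaluates the three theorems in one example.

**Table 1.** Regret exponents for convex tasks with $d_x=10$ and $\beta=\gamma=4$. Larger is better. "TV-optimal" denotes the best generator among those that attain the total variation rate.

| $d_y$ | PtO | Best GtO, $s=0$ | TV-optimal, $s=0$ | Best GtO, $s=1$ | TV-optimal, $s=1$ |
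|---|---|---|---|---|---|
| 1 | 0.222 | 0.222 | 0.211 | 0.222 | 0.222 |
| 8 | 0.222 | 0.222 | 0.154 | 0.222 | 0.192 |
| 15 | 0.222 | 0.202 | 0.121 | 0.222 | 0.152 |
| 100 | 0.222 | 0.157 | 0.034 | 0.166 | 0.042 |
| $\to\infty$ | 0.222 | 0.143 | 0 | 0.143 | 0 |

**Outcome dimension matters only beyond a threshold.** In this example a shared generator has the optimal exponent up to $d_y=8$ for bounded costs and up to $d_y=20$ for Lipschitz costs. In that range, convergence rates give no reason to maintain a separate model for each task.

**Tuning can matter more than the approach.** At $d_y=100$ with bounded costs, moving from PtO to the best generator lowers the exponent from 0.222 to 0.157. Tuning the generator for distributional fit lowers it to 0.034. A fixed cost averages out fine-scale noise, whereas it can accumulate fine-scale bias.

**Disclosing the cost removes the remaining gap.** The weights in Theorem 1 also define a scenario distribution. The price in Theorem 2 is paid only when the scenarios must be produced before the cost is known.

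## 6. Conclusion

We have determined the minimax regret of generate-then-optimize up to logarithmic factors, and hence when it matches the best task-specific method. We have also determined how much regret is forced by any required level of total variation accuracy.

The results are asymptotic and concern worst cases. The hard costs oscillate in the outcome and depend on the context, so narrower families of costs may allow faster rates. Our generators use the smoothness parameters. Adaptation to those parameters, densities that may vanish, and the range $s>\min\{1,\gamma/\beta\}$ are not treated here. It also remains open whether a neural generator can be trained to attain $\alpha_G$.

# Appendix

## A. Preliminaries

Write $d=d_x$, $q=d_y$, and $p_x=p(\cdot|x)$. Let $\mathsf e_x$ be the point mass at $x$. We identify densities with measures. Set

$$
\bar n=\frac n{\log^4n},\qquad t=\log^{3/2}n,\qquad\eta=\log^{-5/4}n,\qquad b_P=\bar n^{-1/(2\beta+d)},\qquad\epsilon_P=b_P^\beta.
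$$

Then $t/n=\eta^2/\bar n$, $\eta\log n\to0$, and $\epsilon_P=\bar n^{-\alpha_P}=(\bar nb_P^d)^{-1/2}$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $e^{-\Omega(t)}$, uniformly in $P$, $x$, and the test function. This property survives intersections of polynomially many events. If a construction below is undefined or does not give a probability measure, the generator returns the uniform distribution $U$ on $\mathcal Y$.

For a task and a context $x$, take a $1/n$-net of $\mathcal Z$ with $O(n^{d_z})$ points. Let $\mathcal F_x$ contain the functions $c(z;x,\cdot)$ if $k=1$, and the functions $\partial_{z_l}c(z;x,\cdot)$ if $k=2$, for $z$ in the net.

**Lemma 1.** *If $\hat P_x$ is a probability measure and $\max_{f\in\mathcal F_x}|(\hat P_x-P_x)f|\le\theta$, then the regret of (1) at $x$ is $O((\theta+1/n)^k)$.*

*Proof.* Let $\hat h$ be the objective in (1), and let $z^*$ minimize $h$. The regret $R$ is at most $(h-\hat h)(\hat z)-(h-\hat h)(z^*)$. For $k=1$, use $\|h-\hat h\|_\infty\le\theta+2L/n$. For $k=2$, the gradient of $h-\hat h$ is uniformly $O(\theta+1/n)$, so $R\lesssim(\theta+1/n)\|\hat z-z^*\|$. Strong convexity gives $\|\hat z-z^*\|^2\le2LR$, and the claim follows. ∎

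Let $\Pi_j$ be the $L^2(\mathcal Y)$ projection onto piecewise polynomials of degree at most $\lceil\gamma\rceil$ on the dyadic cubes of side $2^{-j}$. It acts on signed measures through its kernel, which is $O(2^{jq})$ and vanishes unless both arguments lie in the same cube. Put $\Gamma_0=\Pi_0$ and $\Gamma_j=\Pi_j-\Pi_{j-1}$. These operators are self-adjoint and uniformly bounded in sup norm, and $\Gamma_j=\Gamma_j\Pi_j$. Taylor's theorem gives

$$
\|F-\Pi_jF\|_\infty+\|\Gamma_jF\|_\infty\lesssim2^{-ju}\|F\|_{C^u},\qquad0\le u\le\max\{1,\gamma\}.\tag{4}
$$

Fix $x$. We say that a signed measure $T$ on $\mathcal X$ has *size $\tau$ at bandwidth $b$* if

$$
\Big|\int(x'-x)^{\mathbf j}\,T(dx')\Big|\lesssim\tau b^{|\mathbf j|}\ \text{ for all }|\mathbf j|<\beta,\qquad\int\|x'-x\|^\beta\,|T|(dx')\lesssim\tau b^\beta.
$$

For example, $\mathsf e_x$ has size 1. Write $Tp=\int p(\cdot|x')\,T(dx')$.

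**Lemma 2 (Local Polynomial Estimates).** *Let $T$ be a given measure of size $\tau$ at bandwidth $b\in[b_P,1]$. From any fixed fraction of the sample one can compute a signed measure $S=S(T,b)$ with the following properties.*

*(a) For each fixed bounded $F$, w.o.p. $|(S-Tp)F|\lesssim\tau b^\beta\|F\|_\infty$.*

*(b) If $F$ vanishes outside a cube of side $\ell$ and $|F|\lesssim\ell^{-q}$, then w.o.p.*

$$
|(S-Tp)F|\lesssim\tau\big\{b^\beta+\eta(\lambda^{-1/2}+\lambda^{-1})\big\},\qquad\lambda=\bar nb^d\ell^q.
$$

*The same bound holds for $\|\Pi_j(S-Tp)\|_\infty$ when $\ell=2^{-j}$ and $j=O(\log n)$.*

*(c) For every $j$, $\|Tp-\Pi_jTp\|_\infty\lesssim\tau(2^{-j\gamma}+b^\beta)$.*

*Proof.* Let $\mathbf m(x')$ list the monomials of degree less than $\beta$ in $(x'-x)/b$. Let $G$ be the sum of $\mathbf m(X_i)\mathbf m(X_i)^\top$ over the window $\|X_i-x\|_\infty\le b$. The window contains a cube in $\mathcal X$ of side $b/2$ with a vertex at $x$. The smallest eigenvalue of $\mathbb EG$ is therefore at least a constant times $nb^d$. By Bernstein's inequality, w.o.p. the same holds for $G$, and the window contains $O(nb^d)$ observations.

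Put $\omega_i=(T\mathbf m)^\top G^{-1}\mathbf m(X_i)$ in the window and $\omega_i=0$ elsewhere. Then $|\omega_i|\lesssim\tau/(nb^d)$ and $\sum_i|\omega_i|\lesssim\tau$. The weights reproduce $T$ on polynomials of degree less than $\beta$. Taylor expansion at $x$ gives

$$
\Big|\sum_i\omega_iR(X_i)-TR\Big|\lesssim\tau b^\beta\|R\|_{C^\beta}\quad\text{for all }R.\tag{5}
$$

Let $S=\sum_i\omega_i\mathsf e_{Y_i}$. Apply (5) to $R=p(y|\cdot)$, and apply Bernstein's inequality given the contexts. W.o.p.,

$$
|(S-Tp)F|\lesssim\tau\Big\{b^\beta\|F\|_1+\frac{\eta\|F\|_2}{(\bar nb^d)^{1/2}}+\frac{\eta^2\|F\|_\infty}{\bar nb^d}\Big\}.
$$

This proves (a), because $(\bar nb^d)^{-1/2}\le b^\beta$. It also proves the first part of (b). The second part follows by a union bound over a polynomial basis on each dyadic cube.

For (c), fix $y$ and let $R(x')=(p_{x'}-\Pi_jp_{x'})(y)$. Then $\|R\|_\infty\lesssim2^{-j\gamma}$ by (4), and $\|R\|_{C^\beta}\lesssim1$ by the kernel bound. Apply (5) with any realization of the contexts for which the weight bounds hold. ∎

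We will use a separate bandwidth $H_j$ at each level $j\le J=O(\log n)$. Suppose $T$ has size $\tau_j$ at $H_j$, and let $\hat S=\sum_{j\le J}\Gamma_jS(T,H_j)$. By self-adjointness,

$$
(\hat S-Tp)F=\sum_{j\le J}\big(S(T,H_j)-Tp\big)\Gamma_jF-\int(F-\Pi_JF)(Tp-\Pi_JTp).
$$

Lemma 2(a) then gives, for each fixed $F$, w.o.p.

$$
|(\hat S-Tp)F|\lesssim\sum_{j\le J}\tau_jH_j^\beta\|\Gamma_jF\|_\infty+\|F-\Pi_JF\|_\infty\|Tp-\Pi_JTp\|_\infty.\tag{6}
$$

## B. Proofs in Section 3

*Proof of Theorem 1.* For the upper bound, let $S=S(\mathsf e_x,b_P)$. Choose $w$ in the probability simplex to minimize

$$
\max_{f\in\mathcal F_x}\Big|\sum_iw_if(Y_i)-Sf\Big|.
$$

The ratios $R_i=p(Y_i|x)/p(Y_i|X_i)$ lie in $[L^{-2},L^2]$ and satisfy $\mathbb E[R_if(Y_i)]=P_xf$. By Hoeffding's inequality, w.o.p. the feasible weights $R_i/\sum_jR_j$ estimate every $P_xf$, $f\in\mathcal F_x$, with error $O(\sqrt{t/n})$. By Lemma 2(a), the optimal value is then $O(\epsilon_P)$, and the optimal weights estimate every $P_xf$ with error $O(\epsilon_P)$. Lemma 1 and $\epsilon_P\le n^{-\alpha_P}\log^2n$ give the bound.

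The lower bound is the standard testing argument. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals 1 on $[-1/4,1/4]^d$. Let $X$ be uniform, and divide $\mathcal X$ into cubes $B$ with centers $x_B$ and side $b\asymp n^{-1/(2\beta+d)}$. For independent uniform signs $\sigma_B$, put

$$
p(y|x)=1+c_0\sigma_Bb^\beta\chi\big((x-x_B)/b\big)(2y_1-1),\qquad x\in B.
$$

This defines a member of $\mathcal P$ if $c_0>0$ is small. Changing one sign changes the law of the sample by $O(c_0^2nb^{2\beta+d})=O(c_0^2)$ in Kullback–Leibler divergence. By Pinsker's inequality, for small $c_0$ every guess of $\sigma_B$ errs with probability at least $1/4$.

Let $f(y)=y_1-1/2$ and $z\in[-1,1]$, with any other decision coordinates fixed at zero. Use the cost $-zf(y)$ for $k=1$ and $z^2/2-zf(y)$ for $k=2$. On the set where $\chi=1$, which has volume at least $2^{-d}$, we have $P_xf=c_0\sigma_Bb^\beta/6$. There, a decision with $\sigma_Bz\le0$ has regret at least a constant times $b^{k\beta}$. Averaging over $x$ and the signs completes the proof. ∎

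## C. Proofs in Section 4: Upper Bounds

We construct a generator and a function $v:\mathcal X\to(0,1]$ with $\int v^{-2}\le5^d$ such that, for every $x$ and every fixed $f$ with $\|f\|_{C^s}\le1$, w.o.p.

$$
|(\hat P_x-P_x)f|\lesssim\frac{\bar n^{-\alpha_G}\log n}{v(x)}.\tag{7}
$$

A union bound over $\mathcal F_x$, Lemma 1, and integration over $x$ then give the upper bound of Theorem 2, since $\alpha_G<1/2$.

### C.1. Theorem 3(i) and the Case $q\le2\gamma$

Let $\gamma>0$, $0\le\rho\le\alpha_{TV}$, and $\Delta=\bar n^{-\rho}$. Set

$$
\delta=\max\{\bar n^{-(1-2\rho)/D},\epsilon_P^{1/\gamma}\},\qquad\epsilon=\max\{\epsilon_P,\delta^{\gamma+s}\}=\bar n^{-\alpha(\rho)}.
$$

Since $\rho\le\alpha_{TV}<\alpha_P$, we have $\epsilon_P\le\delta^\gamma\le\Delta$. Also $\bar n\delta^D\ge\Delta^{-2}$. Choose $s'\in[0,s]$ with $\epsilon=\delta^{\gamma+s'}$, and choose $J$ with $\delta\le2^{-J}<2\delta$. Define

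$$
H_j=(\epsilon2^{js'})^{1/\beta}\in[b_P,\delta^{\gamma/\beta}],\qquad\hat p_x=\sum_{j\le J}\Gamma_jS(\mathsf e_x,H_j).
$$

The quantity $\lambda_j=\bar nH_j^d2^{-jq}$ is a power function of $2^{-j}\in[\delta,1]$. Its value at $\delta$ is $\bar n\delta^D$, and its value at 1 is at least $\epsilon_P^{-2}$. Hence $\lambda_j\ge\Delta^{-2}$ for all $j\le J$. By Lemma 2(b) and (c), w.o.p.

$$
\|\hat p_x-p_x\|_\infty\lesssim(\delta^\gamma+\eta\Delta)\log n.
$$

The right side tends to zero, so $\hat p_x$ is positive. It integrates to one because the weights reproduce constants. It is therefore a density with total variation error $O(\Delta\log n)$.

By (4) with $u=s'$ and by (6), w.o.p. $|(\hat p_x-p_x)f|\lesssim\epsilon\log n$. Together with Lemma 1, this proves Theorem 3(i).

If $q\le2\gamma$, then $\gamma/D\ge\alpha_P$. Taking $\rho=0$ proves (7) in this case, with $v=1$.

### C.2. Local Resampling and the Cases $\beta\le2$ and $\gamma=0$

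Split the sample into five folds of size $\lfloor n/5\rfloor$. Let $r=r_n\to0$ be a radius, and put $N=\bar nr^d$. Let $x^\circ$ be the point of $[r^2,1-r^2]^d$ nearest to $x$, and define

$$
r_l=\min\{r,x^\circ_l,1-x^\circ_l\},\qquad v(x)=\prod_{l=1}^d\frac{r_l}r,\qquad N_x=Nv(x).
$$

The factor $v$ accounts for the boundary of $\mathcal X$. It satisfies

$$
\int v^{-2}\le\Big(1+2\int_0^r\frac{r^2\,du}{\max\{u,r^2\}^2}\Big)^d\le5^d.
$$

In each use below, $\bar n^{-\alpha_G}\ge1/N$. Thus (7) is trivial when $N_x<1$, and we assume $N_x\ge1$.

Divide the box with center $x^\circ$ and half-widths $r_l$ into its $2^d$ orthants $B_o$. W.o.p., each fold has at least a constant times $N_x\log^4n$ contexts in each orthant. Let $\nu_o$ be the empirical distribution of the first-fold contexts in $B_o$.

The point $x^\circ$ lies in the convex hull of the means of the $\nu_o$. Indeed, every closed half-space with $x^\circ$ on its boundary contains a whole orthant, so no hyperplane strictly separates $x^\circ$ from these means. Choose convex weights $\theta_o$ such that $\nu=\sum_o\theta_o\nu_o$ has mean $x^\circ$. Put $\bar p=\nu p$, a density with values in $[1/L,L]$. Since $\|x-x^\circ\|_\infty\le r^2$, Taylor's theorem gives

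$$
\|p_x-\bar p\|_\infty\lesssim r^{\min\{\beta,2\}}.\tag{8}
$$

If $\beta\le2$, take $r=b_P$ and give each first-fold outcome the mass that $\nu$ gives its context. By (8) and Hoeffding's inequality given the contexts, w.o.p. the error is $O(\epsilon_P+N_x^{-1/2})=O(\epsilon_P/v(x))$. This proves (7).

If $\gamma=0$ and $\beta>2$, then $s=0$ and $\alpha_G=2/(d+4)$. The same construction, with $\beta$ replaced by 2, proves (7).

### C.3. The Case $\beta>2$ and $q>2\gamma>0$

We first construct a positive function $\hat w$ such that $\hat w\bar p$ integrates each fixed test function almost as $p_x$ does. We then approximate $\hat w\bar p$ by weighted observations. Each fold is analyzed conditionally on the earlier ones.

**Step 1: Parameters.** By (3), $\alpha_\star<\alpha_P$ at $s=0$. If $\alpha_\star>\alpha_P$ at the given $s$, decrease $s$ until equality holds. This leaves $\alpha_G$ unchanged and, up to a constant, enlarges the class of test functions. We may therefore assume $\alpha_G=\alpha_\star\le\alpha_P$. Set

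$$
\delta=\bar n^{-1/(D-\kappa)},\quad A=\delta^\gamma,\quad H=A^{1/\beta},\quad a=\delta^\kappa,\quad r=H\sqrt a,\quad\epsilon=aA\delta^s.
$$

By (2),

$$
\bar nH^d\delta^q=a,\qquad N=a^{1+d/2}\delta^{-q},\qquad\epsilon=N^{-1/2-s/q}=\bar n^{-\alpha_\star}.\tag{9}
$$

Since $N^{-1/2}\ge\epsilon\ge\epsilon_P$, we have $r\le b_P$. Since $s\le\gamma/\beta<q/2$ and $\beta>2$, we have $\epsilon\ge1/N$ and

$$
\sqrt A\le H\le\delta^s.\tag{10}
$$

Choose $J$ with $\delta\le2^{-J}<2\delta$. For $0\le j\le J$, put

$$
H_j=H(2^j\delta)^{s/(\beta-2)},\qquad a_j=r^2/H_j^2,\qquad\lambda_j=\bar nH_j^d2^{-jq}.
$$

These satisfy

$$
a_jH_j^\beta=\epsilon2^{js}\le aA,\qquad b_P\le H_j\le H,\qquad a_j\le\min\{1,\lambda_j\}.\tag{11}
$$

The first relation is a direct calculation. It gives $H_j^{\beta-2}\ge\epsilon/r^2\ge b_P^{\beta-2}$, and hence $H_j\ge b_P$ and $a_j\le1$. Finally, $a_j/\lambda_j$ is a power function of $2^{-j}\in[\delta,1]$. It equals 1 at $\delta$ by (9), and it is at most 1 at the other endpoint because $\lambda_0\ge1$.

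Construct $\nu$ and $\bar p$ from the first fold as in Section C.2. Let $T=\mathsf e_x-\nu$ and $g=Tp=p_x-\bar p$. The measure $T$ has total mass zero and first moments $O(r^2)$, and it is supported within sup-distance $2r$ of $x$. At every bandwidth $b\in[r,1]$, it therefore has size $r^2/b^2$, while $\nu$ has size 1.

**Step 2: Pilot estimates.** Choose $J_0$ with $2^{-J_0}\asymp\sqrt\delta$. From the second fold, compute

$$
\tilde p=\Pi_{J_0}S(\nu,\sqrt H),\qquad\tilde g=\Pi_{J_0}S(T,\sqrt H).
$$

Because $\kappa\le q/2-\gamma$, we have $\bar nH^{d/2}\delta^{q/2}\ge a\delta^{-q/2}\ge1/A$. By Lemma 2(b) and (c), w.o.p.

$$
\|\tilde p-\bar p\|_\infty\lesssim\sqrt A,\qquad\|\tilde g-g\|_\infty\lesssim r^2\sqrt A/H,\qquad\|\tilde g\|_\infty\lesssim r^2.\tag{12}
$$

The last bound uses (8) and (10). In particular, $\tilde p\asymp1$.

**Step 3: A positive correction factor.** From the third fold, compute

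$$
\hat g=\sum_{j\le J}\Gamma_jS(T,H_j),\qquad\hat p=\Pi_JS(\nu,H),\qquad
\hat w=1+\frac{\hat g}{\tilde p}-\frac{\tilde g\,(\hat p-\tilde p)}{\tilde p^2}.
$$

The function $\hat w$ linearizes the ideal factor $1+g/\bar p$ around the pilots. By Lemma 2(b) and (11), w.o.p.

$$
\|\hat g-\Pi_Jg\|_\infty\lesssim\sum_{j\le J}a_j\big\{H_j^\beta+\eta(\lambda_j^{-1/2}+\lambda_j^{-1})\big\}\lesssim(aA+\eta)\log n\to0.
$$

Also $\|\Pi_Jg\|_\infty\lesssim r^2$. Lemma 2(b) and (9) give $\|\hat p\|_\infty\lesssim1/a$, so the last term in $\hat w$ is $O(r^2/a)=O(H^2)$. Thus w.o.p. $1/2\le\hat w\le3/2$ on all of $\mathcal Y$.

**Step 4: Accuracy of the corrected density.** Let $\zeta=\bar p/\tilde p-1$, so that $\|\zeta\|_\infty\lesssim\sqrt A$. Expanding the definition of $\hat w$ gives

$$
\hat w\bar p-p_x=(\hat g-g)+\zeta(\hat g-g)+\big\{(g-\tilde g)\zeta-\tilde g\zeta^2\big\}-\frac{\tilde g(1+\zeta)}{\tilde p}(\hat p-\bar p).\tag{13}
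$$

Lemma 2(c) at bandwidth $H$ gives $\|g-\Pi_Jg\|_\infty\lesssim aA$ and $\|\bar p-\Pi_J\bar p\|_\infty\lesssim A$. For any bounded $F$ determined by the first two folds, (6), (11), and Lemma 2(a) therefore give, w.o.p.,

$$
|(\hat g-g)F|\lesssim\sum_{j\le J}\epsilon2^{js}\|\Gamma_jF\|_\infty+aA\|F-\Pi_JF\|_\infty,\qquad|(\hat p-\bar p)F|\lesssim A\|F\|_\infty.
$$

Integrate the four terms of (13) against $f$.

- The first is $O(\epsilon\log n)$, by (4) with $F=f$.
- The second is $O(aA\sqrt A\log n)$, with $F=f\zeta$.
- The third is $O(r^2A/H)=O(aAH)$, by (12).
- The fourth is $O(r^2A)$, with $F=f\tilde g(1+\zeta)/\tilde p$.

By (10), each is $O(\epsilon\log n)$. Hence w.o.p.

$$
\Big|\int f\hat w\bar p-P_xf\Big|\lesssim\epsilon\log n.\tag{14}
$$

**Step 5: Scenarios.** Let $p_o$ be the density of $Y$ given $X\in B_o$, and let $p^\circ=\sum_o\theta_op_o$. For each $y$, the value $(\nu_op)(y)$ is an average of independent bounded variables with mean $p_o(y)$. Apply Hoeffding's inequality on a polynomially fine grid of values of $y$, and use Hölder continuity between grid points. W.o.p.,

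$$
\|\bar p-p^\circ\|_\infty\le\max_o\|\nu_op-p_o\|_\infty\lesssim N_x^{-1/2}.\tag{15}
$$

Let $n^\circ\gtrsim N_x\log^4n$ be the smallest orthant count in the fourth fold. For $i=1,\ldots,n^\circ$, independently draw an orthant with probabilities $\theta_o$ and take the $i$th fourth-fold outcome from it. Given the counts, these are independent draws from $p^\circ$. Accept each draw $y$ independently with probability $\hat w(y)/2$.

Divide $\mathcal Y$ into cubes $Q$ of side $\ell=1/\lceil N_x^{1/q}\rceil$. Each draw is accepted and falls in a given cube with probability at least a constant times $1/N_x$. Thus w.o.p. every cube receives an accepted draw. Let $\xi_Q$ be the first one in $Q$. Given the cubes and acceptance indicators of all draws, the $\xi_Q$ are independent, with densities proportional to $\hat wp^\circ\mathbf 1_Q$.

**Step 6: Probabilities.** From the fifth fold, compute $S=S(\nu,b_P)$ and $M_Q=S(\hat w\mathbf 1_Q)$. Since $\bar nb_P^d\ell^q\gtrsim N/N_x\ge1$, Lemma 2(b) shows that w.o.p.

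$$
M_Q=\int_Q\hat w\bar p+o(\ell^q)\asymp\ell^q\quad\text{for all }Q.
$$

In particular, every $M_Q$ is positive. The generator is

$$
\hat P_x=\sum_QM_Q\,\mathsf e_{\xi_Q}\Big/\sum_QM_Q.
$$

Let $f_Q$ and $f_Q^\circ$ be the averages of $f$ over $Q$ with weights $\hat w\bar p$ and $\hat wp^\circ$, respectively. Put $\bar f=\sum_Qf_Q\mathbf 1_Q$. Then

$$
\sum_QM_Qf(\xi_Q)-\int f\hat w\bar p=\sum_QM_Q\big(f(\xi_Q)-f_Q^\circ\big)+\sum_QM_Q(f_Q^\circ-f_Q)+(S-\bar p)(\hat w\bar f).
$$

The oscillation of $f$ on a cube is $O(\ell^s)$. W.o.p., the first term is $O(\sqrt t\,\ell^{s+q/2})$ by Hoeffding's inequality, the second is $O(\ell^sN_x^{-1/2})$ by (15), and the third is $O(\epsilon_P)$ by Lemma 2(a). By (9) and $s\le q/2$,

$$
\ell^{s+q/2}\asymp\ell^sN_x^{-1/2}\asymp N_x^{-1/2-s/q}\le\epsilon/v(x).
$$

Together with (14), this gives $|\sum_QM_Qf(\xi_Q)-P_xf|\lesssim\epsilon\log n/v(x)$. Normalization changes the integral by at most $|\sum_QM_Q-1|$, which obeys the same bound by the case $f=1$. This proves (7) and the upper bound of Theorem 2. ∎

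## D. Proofs in Section 4: Lower Bounds

A generator followed by (1) is a decision rule, so Theorem 1 gives $\mathcal R_k(\hat P)\gtrsim n^{-k\alpha_P}$. It remains to obtain the other exponent in each minimum. Fix an arbitrary generator.

### D.1. From Estimation Error to Regret

**Lemma 3.** *Let $(P,f)$ be a random pair with $P\in\mathcal P$ and $\sup_x\|f(x,\cdot)\|_{C^s}\lesssim1$. Given this pair, draw the data and a fresh context from $P$. If $|(\hat P_X-P_X)f(X,\cdot)|\ge\theta>0$ with probability at least $\pi_0>0$, then $\mathcal R_k(\hat P)\gtrsim\pi_0\theta^k$.*

*Proof.* Rescale $f$ and $\theta$ by a constant so that the norms are at most $1/2$. Then $\theta\le1$. For some realization of $(P,f)$, after possibly replacing $f$ by $-f$, the error $(\hat P_X-P_X)f(X,\cdot)$ is at most $-\theta$ with probability at least $\pi_0/2$.

For $k=1$, take $z\in[0,1]$ and

$$
c(z;x,y)=z\{f(x,y)-P_xf(x,\cdot)+\theta/2\}.
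$$

The true objective is $\theta z/2$. On the event above, the generated objective has negative slope, so $\hat z=1$ and the regret is $\theta/2$.

For $k=2$, take $z\in[-1,1]$ and $c=z^2/2-zf(x,y)$. The regret is half the squared error. ∎

### D.2. A Prior and Its Posterior

Let $\delta\to0$ be dyadic, and put

$$
H=1/\lceil\delta^{-\gamma/\beta}\rceil,\qquad A=c_0\delta^\gamma,\qquad\lambda=nH^d\delta^q\asymp n\delta^D.
$$

Let $X$ be uniform. Divide $\mathcal X$ into cubes $B$ of side $H$, and write $u(x)=(x-x_B)/H$ for $x\in B$. With $\chi$ as in Appendix B, define

$$
\phi(u)=\chi(u)\,(1,u,\|u\|^2)\in\mathbb R^{d+2}.
$$

Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support in $(0,1)^q$. Divide $\mathcal Y$ into cubes $Q$ of side $\delta$. Let $\psi_Q$ be the copy of $\psi$ rescaled to $Q$, and put $\bar\psi=U\psi_Q\le\delta^q$.

Draw vectors $\sigma_{B,Q}$ independently and uniformly from the unit ball of $\mathbb R^{d+2}$. Define

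$$
F_B=\sum_Q\sigma_{B,Q}\psi_Q,\qquad p_\sigma(y|x)=1+A\,\phi(u(x))^\top\big(F_B(y)-UF_B\big)\quad\text{for }x\in B.
$$

The perturbation integrates to zero in $y$, and its two Hölder norms are $O(AH^{-\beta})$ and $O(A\delta^{-\gamma})$. For a small constant $c_0$, every $p_\sigma$ therefore lies in $[1/2,3/2]$ and defines a member of $\mathcal P$. The coordinates of $\delta^sF_B$ have bounded $C^s$ norm.

Let $\mathcal X_0=\{x:\|u(x)\|_\infty\le1/4\}$, a set of volume $2^{-d}$. Fix $x\in\mathcal X_0$, let $B$ be its cube, and drop $B$ from the subscripts. Write $u_0=u(x)$ and $u_i=u(X_i)$. Sums over $i$ run over the observations with $X_i\in B$. Let $\mathcal D$ denote the data together with the generator's seed, and set

$$
m_Q=\hat P_x\psi_Q,\qquad Z=(\hat P_x-U)F=\sum_Q(m_Q-\bar\psi)\sigma_Q,\qquad V=\frac{\|\psi\|_2^2}{d+4}.
$$

The numbers $m_Q$ are determined by $\mathcal D$, are nonnegative, and sum to at most one. All bounds below are uniform in $x\in\mathcal X_0$ and in the generator.

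**Lemma 4.** *The following statements hold under the joint law of $\sigma$ and $\mathcal D$.*

*(a) $(\hat P_x-P_x)F=Z-AV\phi(u_0)+O_{\mathbb P}(A\delta^{q/2})$.*

*(b) Given $\mathcal D$, each coordinate of $Z$ is at least its conditional mean with probability at least $1/e$. It is also at most that mean with probability at least $1/e$.*

*(c) For every $Q$,*

$$
\mathbb E[\sigma_Q\mid\mathcal D]=\mathbb E\Big[\frac{1-\|\sigma_Q\|^2}2\,\Xi_Q\,\Big|\,\mathcal D\Big],\qquad
\Xi_Q=A\sum_i\frac{\phi(u_i)\,(\psi_Q(Y_i)-\bar\psi)}{p_\sigma(Y_i|X_i)}.
$$

*Proof.* We have $(P_x-U)F=A\,\mathrm{Cov}_U(F)\phi(u_0)$, where

$$
\mathrm{Cov}_U(F)=\delta^q\|\psi\|_2^2\sum_Q\sigma_Q\sigma_Q^\top-(UF)(UF)^\top.
$$

There are $\delta^{-q}$ independent centered vectors $\sigma_Q$, each with covariance $I/(d+4)$. Chebyshev's inequality gives $\mathrm{Cov}_U(F)=VI+O_{\mathbb P}(\delta^{q/2})$, which proves (a).

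The posterior density of $\sigma$ is proportional to a product of positive affine functions on a convex set, so it is log-concave. Given $\mathcal D$, each coordinate of $Z$ is linear in $\sigma$ and is thus log-concave or constant. A real log-concave variable is at least its mean with probability at least $1/e$ (Lovász and Vempala 2007, Lemma 5.4). Applying this to both signs proves (b).

For (c), let $\mathcal L$ be the likelihood, so that $\nabla_{\sigma_Q}\mathcal L=\Xi_Q\mathcal L$. The function $(1-\|\sigma_Q\|^2)/2$ has gradient $-\sigma_Q$ and vanishes on the unit sphere. Integration by parts over the ball gives

$$
\int\sigma_Q\mathcal L\,d\sigma_Q=\int\frac{1-\|\sigma_Q\|^2}2\,\Xi_Q\mathcal L\,d\sigma_Q.
$$

Integrating over the remaining vectors and normalizing proves (c). ∎

### D.3. The Lower Bound in Theorem 2

Let $q>2\gamma$. We show that the generator is either biased on a coordinate of $F$ or concentrated on few cubes, and that concentration causes an error on another test function.

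**Step 1: Parameters and a good event.** Take $\delta\asymp n^{-1/(D-\kappa)}$, $a=\delta^\kappa$, and $N=nH^da^{d/2}$. As in (9),

$$
\lambda\asymp a,\qquad N\delta^q\asymp a^{1+d/2}\to0,\qquad aA\delta^s\asymp N^{-1/2-s/q}\asymp n^{-\alpha_\star}.\tag{16}
$$

Also $\delta^{q/2}=o(a)$, because $\kappa<q/2$.

For a constant $C_1$ chosen in Step 3, let $\mathcal I=\{i:X_i\in B,\ \|u_i-u_0\|^2\le C_1a\}$. Let $n_Q$ count the indices in $\mathcal I$ with $Y_i\in Q$. Given $\sigma$, this count is binomial with mean $O(N\delta^q)=o(1)$. Hence $\mathbb E\sum_Qn_Q^2\lesssim N$. By the inequalities of Markov and Chebyshev, there is a constant $C_2$ such that

$$
\mathcal G=\Big\{\#\{i:X_i\in B\}\le2nH^d,\quad\sum_Qn_Q^2\le C_2N\Big\}
$$

has probability at least $1/2$.

**Step 2: Every generator induces nonnegative weights.** By Lemma 4(c),

$$
\mathbb E[\sigma_Q\mid\mathcal D]=A\sum_it_{Qi}\,\phi(u_i)(\psi_Q(Y_i)-\bar\psi),\qquad
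t_{Qi}=\mathbb E\Big[\frac{1-\|\sigma_Q\|^2}{2p_\sigma(Y_i|X_i)}\,\Big|\,\mathcal D\Big]\in[0,1].
$$

Put $W_i=\sum_Qm_Qt_{Qi}\psi_Q(Y_i)$. Then $0\le W_i\le m_Q$ for the cube $Q$ containing $Y_i$. Now expand $\mathbb E[Z\mid\mathcal D]=\sum_Q(m_Q-\bar\psi)\mathbb E[\sigma_Q\mid\mathcal D]$. The coefficient of $A\phi(u_i)$ differs from $W_i$ by at most

$$
\sum_Q\big(m_Q\bar\psi+\bar\psi\,\psi_Q(Y_i)+\bar\psi^2\big)\le3\delta^q.
$$

Since $nH^d\delta^q\asymp a$, on $\mathcal G$ we obtain

$$
\mathbb E[Z\mid\mathcal D]=A\sum_iW_i\phi(u_i)+O(Aa).\tag{17}
$$

**Step 3: Bias or concentration.** Let $\mathcal G_1$ be the part of $\mathcal G$ on which

$$
\|\mathbb E[Z\mid\mathcal D]-AV\phi(u_0)\|_\infty\ge Aa.
$$

By Lemma 4(a) and (b), some coordinate of $(\hat P_x-P_x)F$ has absolute value at least $Aa/2$ with probability at least $\mathbb P(\mathcal G_1)/e-o(1)$.

On $\mathcal G_2=\mathcal G\setminus\mathcal G_1$, equation (17) gives $\sum_iW_i\phi(u_i)=V\phi(u_0)+O(a)$. Take the first coordinate, and then the inner product with $(\|u_0\|^2,-2u_0,1)$. Since $\chi(u_0)=1$,

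$$
\sum_iW_i\chi(u_i)\ge\frac{3V}4,\qquad\sum_iW_i\chi(u_i)\|u_i-u_0\|^2\le C_0a,
$$

where $C_0$ does not depend on $C_1$ or $C_2$. Choose $C_1=4C_0/V$. Because the weights are nonnegative, the indices outside $\mathcal I$ contribute at most $V/4$ to the first sum. Therefore, on $\mathcal G_2$,

$$
\frac V2\le\sum_{i\in\mathcal I}W_i\le\sum_Qm_Qn_Q\le\Big(C_2N\sum_Qm_Q^2\Big)^{1/2}.\tag{18}
$$

**Step 4: Concentration causes error.** For a small constant $c_1$, choose a dyadic $\ell$ with $c_1N^{-1/q}/2<\ell\le c_1N^{-1/q}$. By (16), $\ell\ge\delta$ for large $n$. For each dyadic cube $R$ of side $\ell$, choose an $O(1/\ell)$-Lipschitz function $\Psi_R$ with values in $[0,1]$ that equals 1 on $R$ and vanishes outside the concentric cube of side $3\ell$.

Every $Q$ lies in one $R$, and $\hat P_x$ is nonnegative. On $\mathcal G_2$, (18) gives

$$
\sum_R(\hat P_x\Psi_R)^2\ge\sum_Qm_Q^2\ge\frac{V^2}{4C_2N},\qquad\text{whereas}\qquad\sum_R(P_x\Psi_R)^2\lesssim\ell^q\le\frac{c_1^q}N.
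$$

For small $c_1$, the triangle inequality yields $\sum_R((\hat P_x-P_x)\Psi_R)^2\gtrsim1/N$.

Let $\tau_R$ be uniform signs, independent of each other and of everything else. The function $f_*=\ell^s\sum_R\tau_R\Psi_R$ has bounded $C^s$ norm, because the supports have bounded overlap. By the Paley–Zygmund inequality, a sum with independent signs is at least half its standard deviation in absolute value with probability at least $3/16$. Hence

$$
|(\hat P_x-P_x)f_*|\gtrsim\ell^sN^{-1/2}\asymp N^{-1/2-s/q}
$$

with probability at least $3\,\mathbb P(\mathcal G_2)/16$.

**Step 5: Conclusion.** Consider $d+3$ random test functions on $\mathcal X\times\mathcal Y$: the function $f_*(y)$, and the coordinates of $\delta^sF_B(y)$, where $B$ is the cube containing the context. We have $\mathbb P(\mathcal G_1)+\mathbb P(\mathcal G_2)\ge1/2$. By Steps 3 and 4 and (16), at every $x\in\mathcal X_0$ at least one of these functions has error at least a constant times $n^{-\alpha_\star}$, with probability bounded away from zero.

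Average over $x$ and select the function for which this probability is largest. Lemma 3 gives $\mathcal R_k(\hat P)\gtrsim n^{-k\alpha_\star}$, completing the proof of Theorem 2. ∎

### D.4. Proof of Theorem 3(ii) and (iii)

Use the prior of Section D.2, with $1/\delta$ at most polynomial in $n$, and draw $x$ uniformly from $\mathcal X_0$. Suppose we have numbers $\Delta$ and $K$ such that

$$
\mathcal T(\hat P)\le\Delta,\qquad\mathbb E\max_Q\|\Xi_Q\|\lesssim AK,\qquad K(\Delta+A)\to0.\tag{19}
$$

Since $\mathrm{TV}(P_x,U)\lesssim A$, we have $\mathbb E\,\mathrm{TV}(\hat P_x,U)\lesssim\Delta+A$. Moreover, $\sum_Q|m_Q-\bar\psi|\le2\,\mathrm{TV}(\hat P_x,U)$. Lemma 4(c) and Markov's inequality, applied to each factor, give

$$
\|\mathbb E[Z\mid\mathcal D,x]\|\le\mathrm{TV}(\hat P_x,U)\;\mathbb E\Big[\max_Q\|\Xi_Q\|\,\Big|\,\mathcal D,x\Big]=o_{\mathbb P}(A).
$$

The first coordinate of $\phi(u_0)$ is 1. By Lemma 4(a) and (b), the first coordinate of $(\hat P_x-P_x)F$ is at most $-AV/2$ with probability at least $1/e-o(1)$. Lemma 3 then gives

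$$
\mathcal R_k(\hat P)\gtrsim\delta^{k(\gamma+s)}.\tag{20}
$$

It remains to choose $\delta$ so that (19) holds.

For part (ii), let $\Delta=\max\{\mathcal T(\hat P),n^{-\rho}\}$ and $\delta\asymp(n\Delta^2\log^2n)^{-1/D}$. Then $\lambda\asymp(\Delta\log n)^{-2}$. Since $\rho\le\alpha_{TV}$, we also have $A\lesssim n^{-(1-2\rho)\gamma/D}\le\Delta$.

Given $\sigma$, each $\Xi_Q$ is a sum of independent centered terms of size $O(A)$, with total variance $O(A^2\lambda)$. Bernstein's inequality and a union bound allow $K=\sqrt{\lambda\log n}+\log n$. Then $K\Delta\lesssim(\log n)^{-1/2}+\Delta\log n\to0$. Thus (19) holds, and (20) gives the lower bound $\widetilde\Omega(n^{-k(1-2\rho)(\gamma+s)/D})$.

For part (iii), fix $\xi>0$ and take $\delta\asymp n^{-(1+\xi)/D}$, so that $\lambda\asymp n^{-\xi}$. Let $n'_Q$ count the observations in $B\times Q$. For every integer $j\ge1$, $\mathbb P(n'_Q\ge j)\le(2\lambda)^j$. Taking $j$ to be a large constant gives

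$$
\mathbb E\max_Qn'_Q\le j+n\delta^{-q}(2\lambda)^j=O(1).
$$

Since $\|\Xi_Q\|\lesssim A(n'_Q+\delta^q\#\{i:X_i\in B\})$, condition (19) holds with $K=1$ and $\Delta=\mathcal T(\hat P)$. Equation (20) gives $\mathcal R_k(\hat P)\gtrsim n^{-k(1+\xi)(\gamma+s)/D}$. Because $\xi>0$ is arbitrary, the proof is complete. ∎
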